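# Limits on Markov Collusion in Blockchain Mining under Exponential Difficulty Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study computational investment in mining when the difficulty follows the real-time exponential rule with step $\kappa\le1$, so that withholding power makes later blocks cheaper. We bound such withholding in every Markov perfect equilibrium, at every discount rate. We first consider heterogeneous miners who arrive and depart, alongside some fixed power. The profitable capacity left idle, measured by its cost, is on average at most that of the miners near break-even, plus a term independent of the number of miners. We then consider $n\ge2$ identical miners who are always present, with no fixed power. Every Markov perfect equilibrium yields long-run power at least $(1-O(\sqrt\kappa))\psi^*$, where $\psi^*$ is explicit and is between one and two times the prediction of the usual proportional contest. With ample capacity, two such miners spend almost the entire reward. As these miners become patient, no rule that guarantees the target block rate can exceed $\psi^*$ in any Nash equilibrium. In this sense the exponential rule is asymptotically optimal.

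## 1 Introduction

A proof-of-work blockchain pays miners for computation, and its security depends on how much power they invest. Dhamal et al. [1] model this decision as a stochastic game and solve two scenarios. In Scenario 1, the difficulty is constant, and a miner runs at full power if its revenue per hash exceeds its cost. In Scenario 2, a constant flow of reward is shared in proportion to power. Miners then hold back, and $n$ identical miners spend only a fraction $(n-1)/n$ of the reward.

An actual blockchain has features of both. Over a single block the difficulty hardly moves, as in Scenario 1. Over many blocks the protocol adjusts it to hold the block rate constant, as in Scenario 2. The adjustment also invites tacit collusion, since all miners gain from a low difficulty. It is therefore unclear which prediction applies, or whether the invested power could fall below both.

In this paper, we make the difficulty a state of the game. We use the real-time exponential rule [2], [3], under which each block multiplies the difficulty by $e^\kappa$ and the difficulty decays continuously between blocks. We obtain the following results on Markov perfect equilibria (MPE).

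- For heterogeneous miners who arrive and depart, every MPE is close on average to the Scenario 1 policy, provided that each miner is small relative to the fixed power and to the total capacity, and few miners are near break-even (Proposition 2).
- For identical miners who are always present, with no fixed power, every MPE uses full power above an explicit threshold. With ample capacity this is the Scenario 1 threshold up to a factor $e^\kappa$, even for two miners. The same holds in symmetric MPE with arrivals and departures, if capacities are large enough and at least two miners are present (Proposition 3).
- For identical miners who are always present, with no fixed power and any capacity, we determine the long-run power that the best difficulty rule can secure from patient miners while guaranteeing the block rate. Every MPE of the exponential rule attains it up to a factor $1-O(\sqrt\kappa)$ (Propositions 4 and 5).

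The last item is our main result. Scenario 2 amounts to instantaneous adjustment, so the result implies that slow adjustment can secure nearly twice as much power for the same reward.

### 1.1 Preliminaries

**Stochastic Game.** The state of our game moves deterministically between random jumps, whose rates depend on the players' actions. We use Dynkin's formula for such processes [4].

**Markov Perfect Equilibrium.** A policy specifies a player's action as a function of the current state. A policy profile is an MPE [5] if no player gains by deviating, from any initial state. We allow deviations that depend on the history and on private randomization.

### 1.2 Related Work

The two scenarios of [1] are developed further in [6], [7]. Dimitri [8] and Arnosti and Weinberg [9] analyze mining as a static proportional contest.

The closest works concern the manipulation of Bitcoin's epoch-based rule. Goren and Spiegelman [10] show that idling in alternate epochs can be profitable, and that it benefits the other miners too. Fiat et al. [11] study equilibria with such periodic slowdowns. Kim and Seo [12] derive open-loop equilibria within one block and then iterate the difficulty update. Their switching condition resembles our equation (8), with an exogenous reward in place of an equilibrium continuation value. Noda et al. [13] study the stability of difficulty rules when miners respond to current profitability. Mean field models appear in [14], [15].

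Our game is related to oligopoly with sticky prices [16], which can have a continuum of Markov equilibria, including nearly collusive ones [17]. Clark [18] constructs a competitive equilibrium in the related fishery game. Three ideas that we use have classical counterparts. The cost of deterrence under anonymous signals is studied by Abreu et al. [19] and by Sannikov and Skrzypacz [20]. Unraveling by preemption is due to Fudenberg and Tirole [21]. The profit against rivals at full capacity is the familiar payoff in capacity-constrained price competition [22].

We are not aware of earlier bounds that hold for all MPE of finitely many forward-looking miners whose blocks move the difficulty.

## 2 Our Model

We retain the players of [1] and let them mine an unending sequence of blocks. Blocks are published at once, and timestamps are honest. Money is measured so that the block reward is $1$.

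**Players.** Each player $i$ in a finite set $\mathcal U$ has a cost parameter $c_i>0$ and a finite capacity $\bar x_i>0$. Fixed players invest a constant total power $\ell\ge0$.

**Arrival and Departure of Players.** An absent player $j$ arrives at rate $\lambda_j\ge0$, and a present one departs at rate $\mu_j\ge0$. Let $S_t$ be the set of present players, and let $Q$ be the generator of this Markov chain.

**State Space.** Let $N_t$ count the blocks found by time $t$, and let $\beta>0$ be the target block rate. Starting from $z\in\mathbb R$, the lead over the schedule is
$$z_t=z+N_t-\beta t .$$
The state is $(z_t,S_t)$.

**Players' Strategies.** A policy is a measurable function $x_i(z,S)\in[0,\bar x_i]$ that vanishes when $i\notin S$. The total power is $\psi=\ell+\sum_i x_i$.

**Rate of Problem Getting Solved.** A unit of power finds blocks at rate
$$\gamma=\gamma(z)=e^{-\kappa z},\qquad 0<\kappa\le1 .$$
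This is the rule of [2]. The total block rate is $\Gamma=\gamma\psi$. Player $i$'s margin per block is $m_i=1-c_i/\gamma$.

**Utility Function.** Players discount at rate $\rho>0$. For a policy profile and a function $f$ of the state, let
$$V[f](z,S)=\mathbb E\int_0^\infty e^{-\rho t}f(z_t,S_t)\,dt .$$
The utility of player $i$ is $R_i=V[(\gamma-c_i)x_i]$.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $\Delta F(z,S)$ | $F(z,S)-F(z+1,S)$ |
| $u_i=\Delta R_i$ | future utility that $i$ loses when anyone finds a block |
| $g_i=m_i-u_i$ | net gain of $i$ from mining a block |
| $\langle f\rangle_\tau$ | the time average $\tau^{-1}\mathbb E\int_0^\tau f\,dt$ |

### Convergence of Expected Utility

With a prime denoting the derivative in $z$, the generator of the state is
$$LF=-\beta F'-\Gamma\,\Delta F+QF .$$
The process spends no time in a null set of values of $z$. Statements about policies and derivatives are accordingly meant for almost every $z$.

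We have $Le^{\kappa z}=(e^\kappa-1)\psi-\kappa\beta e^{\kappa z}$, and $\psi$ is bounded. Hence there is a constant $\bar z$ such that, under any strategies,
$$\mathbb E e^{\kappa z_t}\le e^{\kappa\max\{z,\bar z\}},\qquad \mathbb EN_t\le\beta t+(\bar z-z)_+ . \tag{1}$$
The second bound follows from the first by Jensen's inequality. It gives
$$\sum_iR_i\le V[\Gamma]=\rho\int_0^\infty e^{-\rho t}\,\mathbb EN_t\,dt\le\frac\beta\rho+(\bar z-z)_+ . \tag{2}$$

Call $f$ *admissible* if $|f|$ is at most a constant times $1+\Gamma$. Then $F=V[f]$ satisfies $|F|\le C(1+(-z)_+)$, uniformly over profiles. Conditioning on the first jump shows that $F$ is locally Lipschitz in $z$ and that
$$\rho F=f+LF . \tag{3}$$
Conversely, a locally Lipschitz solution of (3) with this growth equals $V[f]$. This follows from Dynkin's formula, whose boundary term vanishes because $z_t\ge z-\beta t$.

**Lemma 1.** *A policy profile is an MPE if and only if every present player $i$ invests $\bar x_i$ where $g_i>0$ and invests $0$ where $g_i<0$.*

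*Proof.* Let $i$ deviate to $\tilde x_i$. By (3) and Dynkin's formula for $R_i$, its gain is
$$\lim_{\tau\to\infty}\mathbb E\int_0^\tau e^{-\rho t}\,\gamma\,(\tilde x_i-x_i)\,g_i\,dt ,$$
with the expectation taken under the deviation. If the condition holds, the integrand is nonpositive. Suppose that it fails on a set of positive measure, and let $i$ invest $\bar x_i\mathbf 1\{g_i>0\}$ when present. The integrand is then nonnegative, and it is positive on that set. From a suitable initial state, the process drifts through a part of the set of positive measure before any jump, with positive probability. So the deviation is profitable. ∎

When the players have identical parameters, we call a profile *symmetric* if each present player invests the same function of $z$ and $|S|$.

**Proposition 1.** *An MPE exists. If the players have identical parameters, a symmetric MPE exists.*

The proof is in the Appendix.

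## 3 Heterogeneous Players: Analysis of MPE

We first show that no player benefits from the effect of an extra block on the state. This holds even if the policies are not monotone.

**Lemma 2.** *Under any policy profile, $\Delta V[\Gamma]\le1$, and $\Delta V[f]\ge0$ for admissible $f$ that is nonincreasing in $z$. In any MPE, $R_i\ge0$ and $u_i\ge0$, and $x_i=0$ where $\gamma<c_i$.*

*Proof.* Run a lower copy of the process from $(z,S)$ and an upper copy from $(z+1,S)$, with the same arrivals and departures. Use independent randomness for their blocks until the states meet, and let them move together afterwards. The difference of the leads is an integer that changes in unit steps, so the copies never cross. This gives $\Delta V[f]\ge0$. The lower copy has always found at most one more block than the upper copy, which gives $\Delta V[\Gamma]\le1$.

In an MPE, $R_i\ge0$ because $i$ can abstain. Now let $i$ deviate in the lower copy by simulating the upper copy and investing whatever it invests there. The copies again never cross, and they coincide after meeting. Player $i$ pays the same cost in both and faces a weakly larger $\gamma$ in the lower one. Hence $R_i(z,S)\ge R_i(z+1,S)$. Finally, $\gamma<c_i$ implies $g_i\le m_i<0$, and Lemma 1 applies. ∎

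**Lemma 3.** *Let $f$ be admissible, $F=V[f]$ and $B\ge0$. Suppose that $f\le B$ for all large $z$, and that $f-\Gamma\Delta F\le B$ wherever $\Delta F>0$. Then $\rho F\le B$ everywhere.*

*Proof.* Suppose $f\le B$ above $z_1$. From $z>z_1$, the process needs time at least $(z-z_1)/\beta$ to reach $z_1$. Hence $\limsup_{z\to\infty}\rho F\le B$.

Assume that $\rho F>B$ somewhere, and let $\tilde F=F-\varepsilon e^{-\rho z/\beta}$. This tends to $-\infty$ as $z\to-\infty$. For small $\varepsilon>0$, it therefore attains a maximum larger than $B/\rho$, say at $(z^*,S^*)$. At this point $\Delta F>0$ and $QF\le0$. By continuity and (3), for $S=S^*$ and $z$ near $z^*$,
$$\beta\tilde F'=f-\Gamma\Delta F+QF-\rho\tilde F\le B+QF-\rho\tilde F<0 .$$
So $\tilde F$ is larger just to the left of $z^*$, a contradiction. ∎

**Proposition 2.** *Let $0<h\le\ell$. In every MPE, no player invests where $\gamma<c_i$, and from every initial state*
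$$\rho V\Big[\sum_{i\in S:\ c_i<\gamma}c_i(\bar x_i-x_i)\Big]\le\rho V\Big[\sum_{i\in S:\ c_i<\gamma\le c_i(1+\bar x_i/h)}c_i\bar x_i\Big]+\max_{i\in\mathcal U}c_i(\bar x_i+h).$$

*Proof.* The first claim is in Lemma 2. Let $K=\{i\in S:\gamma>c_i(1+\bar x_i/h)\}$, and set
$$f=\sum_{i\in K}c_i\bar x_i-\sum_{i\in S}c_ix_i,\qquad F=V[f],\qquad B=\max_i c_i(\bar x_i+h).$$
In view of the first claim, we must show that $\rho F\le B$. For large $z$, the set $K$ is empty and $f\le0$.

Since cost equals revenue minus profit,
$$F=V\Big[\gamma\ell+\sum_{i\in K}c_i\bar x_i\Big]+\sum_{i\in\mathcal U}R_i-V[\Gamma].$$
The expression in the first bracket is nonincreasing in $z$. Let $J=\{i\in K:x_i<\bar x_i\}$. Lemma 1 gives $u_i\ge m_i$ for $i\in J$, so Lemma 2 yields
$$\Delta F\ge\sum_{i\in J}m_i-1 . \tag{4}$$

Consider a state with $\Delta F>0$. If $J$ is empty, then $f-\Gamma\Delta F\le0$. Otherwise let $H=\max_{i\in J}c_i(\bar x_i+h)$. For $i\in J$, the definition of $K$ gives
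$$m_i>\frac{\bar x_i}{\bar x_i+h},\qquad c_i(\bar x_i+h)<\gamma h\le\Gamma .$$
Thus $f\le\sum_Jc_i\bar x_i\le H\sum_Jm_i$ and $\Gamma\ge H$. By (4), $f-\Gamma\Delta F\le H\le B$. Lemma 3 completes the proof. ∎

The reason is that a player stays idle only if a block would cost it at least its margin. The state does not record who found a block. So each block of the fixed players imposes this loss on all idle players at once, and by Lemma 2 nobody receives what they lose.

For example, take $n$ players with capacity $\bar x$ and costs evenly spaced in $[c,2c]$, and suppose that $\ell\ge\sqrt n\,\bar x$. With $h=\sqrt n\,\bar x$, the right side is $O(\sqrt n\,c\bar x)$. Every MPE then departs from the Scenario 1 policy on an average fraction $O(n^{-1/2})$ of the total capacity. This holds uniformly in $\rho$, $\kappa$ and the arrival and departure rates.

## 4 Homogeneous Players: Analysis of MPE

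Proposition 2 gives no information when a few large players do all the mining. We now take $\ell=0$ and $n\ge2$ players with common cost $c$ and capacity $\bar x$. Except in Proposition 3(b), all players are always present, and equilibria are not assumed to be symmetric.

**Lemma 4.** *If all players are always present, they have the same utility function in every MPE.*

*Proof.* Take $f=(\gamma-c)(x_i-x_j)$, so that $F=R_i-R_j$. Where $\gamma<c$, we have $f=0$. Where $\Delta F>0$, we have $g_i<g_j$, so either $g_i<0$ or $g_j>0$. In both cases $x_i\le x_j$, and so $f\le0$. Lemma 3 gives $R_i\le R_j$. Now exchange $i$ and $j$. ∎

**Proposition 3.**

*(a) Let all players be always present, and let $Y=(n-1)\bar x$. In every MPE, all players invest $0$ where $\gamma<c$, and they invest $\bar x$ where*
$$\gamma\ge e^\kappa\max\big\{c,\sqrt{\beta c/Y}\big\}.$$

*(b) Let the players have common rates $\lambda$ and $\mu$, and let $q=n\max\{\lambda,\mu\}$. Suppose that*
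$$c\bar x(1-e^{-\kappa})\ge\beta\kappa+q\,(1+\beta/\rho+1/\kappa).$$
*In every symmetric MPE, whenever $|S|\ge2$, all present players invest $0$ where $\gamma<c$ and invest $\bar x$ where $\gamma\ge e^\kappa c$.*

*Proof.* The claims for $\gamma<c$ follow from Lemma 2. Fix $S$ with $|S|\ge2$ and a player $i\in S$, and let $Y=(|S|-1)\bar x$. All present players share the same $R$, $u$ and $g$, by Lemma 4 in (a) and by symmetry in (b). Equation (3) reads
$$\beta R'=-\rho R-G+QR,\qquad G=\gamma(\psi-x_i)u-\gamma x_ig . \tag{5}$$

Let $\bar G=Y(\gamma-c)_+$. By Lemma 1 there are three cases.

- If $g<0$, nobody invests and $G=0$.
- If $g=0$, then $G=(\psi-x_i)(\gamma-c)\le\bar G$.
- If $g>0$, everyone invests $\bar x$, we have $\gamma>c$, and $G=\bar G-|S|\bar x\gamma g$.

So $\sigma=\bar G-G$ is nonnegative everywhere. Define
$$b(z)=\bar G(z)-\bar G(z+1)+\rho m-\beta\kappa c/\gamma . \tag{6}$$
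For $\gamma\ge e^\kappa c$, this equals
$$b=Y\gamma(1-e^{-\kappa})+\rho m-\beta\kappa c/\gamma . \tag{7}$$
Subtract (5) at $z+1$ from (5) at $z$, and use $m'=-\kappa c/\gamma$. On the open set where $g>0$, we obtain
$$\beta g'(z)=b(z)+\sigma(z+1)-Qu-(\rho+|S|\bar x\gamma)\,g(z). \tag{8}$$

We claim that $b-Qu\ge0$ on the half-line of values of $z$ where full power is asserted. In (a), $Q=0$, and the claim follows from (7) and $1-e^{-\kappa}\ge\kappa e^{-\kappa}$.

In (b), define $z_c$ by $\gamma(z_c)=c$. No block is found above $z_c$. From $z\le z_c$ we therefore have $N_t\le\beta t+z_c+1-z$. For every set of present players, it follows that
$$0\le u_i\le R_i\le V[\Gamma]\le\beta/\rho+1+\kappa^{-1}\ln(\gamma/c).$$
Hence $Qu\le q(1+\beta/\rho+1/\kappa)\gamma/c$. The claim follows from (7) and the assumption on $\bar x$.

By (8) and Gronwall's inequality, if $g$ is positive at one point of the half-line, it is positive at every larger point of the half-line. It remains to show that $g$ is positive at arbitrarily negative $z$.

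If it is not, there is $z_1$ such that $u\ge m\ge3/4$ for all $z\le z_1$. Then $R(z_1-k,S)\ge3k/4$ for every positive integer $k$. At least two players have this utility, and the others have nonnegative utility. This contradicts (2) for large $k$. So $g>0$ on the whole half-line, and Lemma 1 applies. ∎

Intuitively, when the chain is far behind schedule, two players cannot both count on collecting the backlog, so they race. A player who foresees a race prefers to start slightly earlier. Equation (8) carries this preference back to the threshold. If $cY\ge\beta$, the threshold in (a) is $e^\kappa c$.

We now determine the resulting power. For the rest of this section, all players are always present and $Y=(n-1)\bar x$. Define
$$\pi^*=\max_{0\le x\le\bar x}\Big(\frac{\beta x}{x+Y}-cx\Big),\qquad \psi^*=\frac{\beta-n\pi^*}{c}.$$
Solving this concave problem gives
$$\psi^*=\begin{cases}n\bar x&\text{if }cn\bar x\le\frac{n-1}{n}\beta,\\[2pt] \big(\beta-n(\sqrt\beta-\sqrt{cY})_+^2\big)/c&\text{otherwise.}\end{cases}$$
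Moreover,
$$\min\Big\{n\bar x,\frac{n-1}{n}\frac\beta c\Big\}\le\psi^*\le\min\Big\{n\bar x,\frac\beta c\Big\}. \tag{9}$$
The upper bound comes from trying $x=\bar x$ and $x=0$. The left side is the total power in the symmetric equilibrium of Scenario 2 with capacities. A player's rivals invest at most $Y$ there, so its profit is at least $\pi^*$, which gives the lower bound.

**Lemma 5.** *Fix $\hat\gamma>0$ and an initial state. Suppose that, from time $s$ on, $\psi\ge\beta/\hat\gamma$ whenever $\gamma>\hat\gamma$. Then*
$$\mathbb E(N_{s+t}-N_s)\ge\beta t-\sqrt{\beta t}-C,$$
*with $C$ independent of $s$, $t$ and the strategies. If $s=0$ and $y=(1-\hat\gamma/\gamma)_+$, then as $\tau\to\infty$,*
$$\langle\Gamma\rangle_\tau\to\beta,\qquad \limsup\langle\Gamma y\rangle_\tau\le\beta\sqrt{\kappa/2},\qquad \liminf\langle\psi\rangle_\tau\ge\big(1-\sqrt{\kappa/2}\big)\frac\beta{\hat\gamma}.$$

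*Proof.* Let $\gamma(\hat z)=\hat\gamma$ and $w=(\hat z-z)_+$, so that $y=1-e^{-\kappa w}\le\kappa w$. Where $w>0$, the assumption gives $\beta\le\Gamma(1-y)$. Hence
$$L(w^2)\le2\beta w-2\Gamma w+\Gamma\le\Gamma-\frac2\kappa\Gamma y^2 . \tag{10}$$
This also holds where $w=0$.

Condition on the history at time $s$, and let $\nu$ be the conditional mean of $N_{s+t}-N_s$. By (10), the conditional mean of $w_{s+t}$ is at most $w_s+\sqrt\nu$. We have $z_{s+t}\ge\hat z-w_{s+t}$ and $z_s=\hat z-w_s+(z_s-\hat z)_+$. Therefore
$$\nu\ge\beta t-\sqrt\nu-(z_s-\hat z)_+ .$$
Whether or not $\nu\le\beta t$, this implies $\nu\ge\beta t-\sqrt{\beta t}-(z_s-\hat z)_+$. The last term has bounded mean by (1), which proves the first claim. Together with (1), that claim gives $\langle\Gamma\rangle_\tau\to\beta$.

Averaging (10) gives $\limsup\langle\Gamma y^2\rangle_\tau\le\beta\kappa/2$, and the Cauchy–Schwarz inequality then bounds $\langle\Gamma y\rangle_\tau$. Finally, $\psi=\Gamma/\gamma\ge\Gamma(1-y)/\hat\gamma$. ∎

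**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Let $\ell=0$, and let $n\ge2$ identical players be always present. For all $c,\bar x,\beta,\rho>0$ and $\kappa\in(0,1]$, every MPE satisfies, from every initial state,*
$$\liminf_{\tau\to\infty}\langle\psi\rangle_\tau\ge(1-C_0\sqrt\kappa)\,\psi^* .$$

*Proof.* We use the notation from the proof of Proposition 3, with $Q=0$. All implied constants are absolute. The function $g$ is positive for very negative $z$ and negative where $\gamma<c$. Let $z^\circ$ be its smallest zero, and write $\gamma_0=\gamma(z^\circ)$ and $m_0=m(z^\circ)=u(z^\circ)$. Then $\psi=n\bar x$ where $\gamma>\gamma_0$.

If $\gamma_0\le\max\{\beta/(n\bar x),e^\kappa c\}$, apply Lemma 5 with $\hat\gamma$ equal to this maximum. The result follows from the upper bound in (9). So assume that
$$\gamma_0>\beta/(n\bar x)\qquad\text{and}\qquad\gamma_0>e^\kappa c . \tag{11}$$

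*Step 1: bounds on the parameters.* We have $b(z^\circ)\le0$, since otherwise (8) and Gronwall's inequality would give $g(z^\circ)>0$. So at $z^\circ$ each of the two positive terms in (7) is at most $\beta\kappa c/\gamma_0$. With (11), this gives
$$Y\gamma_0\le\frac{\beta e^\kappa c}{\gamma_0}<\beta,\qquad \rho m_0\le\beta\kappa,\qquad \rho\le\frac{\beta\kappa}{e^\kappa-1}\le\beta . \tag{12}$$
Since $Y\gamma_0>\beta(1-1/n)$, we also obtain
$$c/\gamma_0\ge e^{-\kappa}(1-1/n),\qquad m_0\le\kappa+1/n . \tag{13}$$
The number $x_0=\beta/\gamma_0-Y$ lies in $(0,\bar x)$. Hence
$$\pi_0:=(\beta-Y\gamma_0)m_0=\frac{\beta x_0}{x_0+Y}-cx_0\le\pi^* .$$

*Step 2: the utility on $I=[z^\circ,z^\circ+1]$.* On $[z^\circ-1,z^\circ)$ we have $g>0$ and $b\ge-\beta\kappa$. By (12) and $n\bar x\le2Y$, we also have $(\rho+n\bar x\gamma)/\beta\le1+2e<7$ there. Multiply (8) by its integrating factor, normalized to $1$ at $z^\circ-1$. This factor lies in $[1,e^7]$, so integration gives
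$$0\ge-\beta g(z^\circ-1)\ge\int_I\sigma-e^7\beta\kappa .$$
On $I$ we have $|\bar G-Y\gamma_0m_0|\le Y\gamma_0\kappa\le\beta\kappa$. Thus $\int_I|G-Y\gamma_0m_0|=O(\beta\kappa)$. By (5), for $z\in I$,
$$R(z^\circ)-R(z)=\frac1\beta\int_{z^\circ}^z(\rho R+Y\gamma_0m_0)+O(\kappa). \tag{14}$$

The integrand is nonnegative, and the left side equals $m_0$ at $z=z^\circ+1$. So $|R(z)-R(z^\circ)|\le m_0+O(\kappa)$ on $I$. By (12), $\rho R$ is then constant on $I$ up to $O(\beta\kappa)$. Using (14) at $z^\circ+1$ once more shows that the integrand is $\beta m_0+O(\beta\kappa)$. Hence, on $I$,
$$\rho R(z)=\pi_0+O(\beta\kappa),\qquad R(z)=R(z^\circ)-m_0(z-z^\circ)+O(\kappa). \tag{15}$$
Since $u\ge0$, the bound $\rho R\le\pi_0+O(\beta\kappa)$ extends to all $z\ge z^\circ$.

*Step 3: the long-run profit.* Define $F=R$ for $z\ge z^\circ$, and $F=R(z^\circ)+m_0(z^\circ-z)$ for $z<z^\circ$. Let $\varphi_i=(\gamma-c)x_i$ and $y=(1-\gamma_0/\gamma)_+$. Note that $m\le m_0+y$ everywhere.

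For $z>z^\circ$, equation (3) gives
$$\varphi_i+LF=\rho R\le\pi_0+O(\beta\kappa).$$
For $z<z^\circ$, we have $\Gamma=n\bar x\gamma$ and $\varphi_i=\Gamma m/n$. Also $\Delta F=m_0+O(\kappa)$ by (15). So
$$\varphi_i+LF=(\beta-Y\gamma)m_0+\frac{\Gamma(m-m_0)}n+O(\kappa\Gamma)\le\pi_0+\frac{\Gamma y}n+O(\kappa\Gamma).$$

As $F\ge0$, Dynkin's formula gives $\liminf\langle LF\rangle_\tau\ge0$. By (11), Lemma 5 applies with $\hat\gamma=\gamma_0$. Averaging over time and summing over players, we obtain
$$\limsup\Big\langle\sum_i\varphi_i\Big\rangle_\tau\le n\pi^*+\beta\sqrt{\kappa/2}+O(n\beta\kappa).$$
We also have $\sum_i\varphi_i=\Gamma m\le\Gamma(m_0+y)$. By (13), the same limit is therefore at most $\beta(\kappa+1/n+\sqrt{\kappa/2})$.

Use the first bound if $n\le\kappa^{-1/2}$, and the second otherwise. In both cases the long-run profit is at most $n\pi^*+O(\beta\sqrt\kappa)$. Since $c\psi=\Gamma-\sum_i\varphi_i$,
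$$\liminf\langle\psi\rangle_\tau\ge\psi^*-O(\sqrt\kappa)\,\beta/c .$$
Finally, (11) and (13) give $n\bar x\ge\beta/(2ec)$. So $\psi^*\ge\beta/(2ec)$ by (9), and the error is $O(\sqrt\kappa)\psi^*$. ∎

We next compare the exponential rule with other rules. A *difficulty rule* sets a rate $\gamma_t$, common to all players, as a function of the past blocks and possibly of the invested powers. It may depend on $n$, $c$ and $\bar x$. We say that it *guarantees the target rate* if the following conditions hold.

1. Under every strategy profile, $\limsup_t\mathbb EN_t/t\le\beta$.
2. For each $x>0$ there is a function $\varepsilon_x(t)=o(t)$ such that $\mathbb E(N_{s+t}-N_s)\ge\beta t-\varepsilon_x(t)$, for every $s$ and every profile whose total power is at least $x$ from time $s$ on.

The exponential rule qualifies, by (1) and Lemma 5 with $\hat\gamma=\beta/x$. So does the rule $\gamma_t=\beta/\psi_t$, which yields the payoffs of Scenario 2.

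**Proposition 5.** *Let $\ell=0$, and let $n\ge2$ identical players be always present. For every rule that guarantees the target rate, there is a function $\eta(\rho)$, tending to $0$ as $\rho\to0$, such that every Nash equilibrium, Markov or not, satisfies*
$$\liminf_{\tau\to\infty}\langle\psi\rangle_\tau\le\psi^*+n\eta(\rho)/c .$$

*Proof.* Let $x^*$ attain $\pi^*$. A player may follow the equilibrium until time $s$ and invest $x^*$ thereafter. If $x^*>0$, it then receives at least the fraction $x^*/(x^*+Y)$ of the block rate. By condition 2, its expected utility from time $s$ on, discounted to $s$, is at least $(\pi^*-\eta(\rho))/\rho$, where
$$\eta(\rho)=\rho^2\int_0^\infty e^{-\rho t}\varepsilon_{x^*}(t)\,dt .$$
We may assume that $0\le\varepsilon_{x^*}(t)\le\beta t$, so $\eta(\rho)\to0$. If $x^*=0$, the same bound holds with $\eta=0$. The equilibrium must give each player at least this expected continuation utility.

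Let $P(t)$ be the expected total profit of the players up to time $t$, and let
$$\tilde P(s)=\rho\int_0^\infty e^{-\rho t}P(s+t)\,dt .$$
Then $\tilde P(s)-P(s)$ is their total expected continuation utility. Hence $\tilde P'=\rho(\tilde P-P)\ge n(\pi^*-\eta)$, which forces $\limsup_tP(t)/t\ge n(\pi^*-\eta)$. The claim follows from $c\tau\langle\psi\rangle_\tau=\mathbb EN_\tau-P(\tau)$ and condition 1. ∎

Thus $\pi^*$ is a profit rate that any such rule must concede to each patient player. Proposition 4 shows that the exponential rule concedes almost nothing more in any MPE, although it uses no information about $n$, $c$ or $\bar x$.

## 5 Numerical Study

Table 2 evaluates the three quantities in (9). The Scenario 1 column is the power at which the Scenario 1 policy meets the target rate.

*Table 2: Total power, in units of $\beta/c$*

| $n$ | Capacity $n\bar x$ | Scenario 2 | $\psi^*$ | Scenario 1 |
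|---|---|---|---|---|
| 2 | 0.5 | 0.500 | 0.500 | 0.500 |
| 2 | 1 | 0.500 | 0.828 | 1 |
| 2 | 2 | 0.500 | 1 | 1 |
| 3 | 1 | 0.667 | 0.899 | 1 |
| 3 | 1.5 | 0.667 | 1 | 1 |
| 5 | 1 | 0.800 | 0.944 | 1 |

Spare capacity has no effect in Scenario 2. Under the exponential rule it raises the guaranteed power, because it limits what a rival can gain by waiting.

A half-life of two days with ten-minute blocks corresponds to $\kappa=(\ln2)/288\approx0.0024$. If $cY\ge\beta$, Proposition 3(a) then gives full power whenever revenue per hash exceeds cost by $0.25\%$. Lemma 5 gives long-run power at least $0.96\,\beta/c$, even for two miners. When $cY<\beta$, the entries for $\psi^*$ should be read as guarantees in the limit $\kappa\to0$, since we have not optimized $C_0$.

## 6 Future Work

Our results do not cover a few large players with unequal costs or capacities. Lemma 4 fails for them, and we do not know whether they can collude in an MPE. It is also open whether Proposition 4 extends to arrivals and departures. Our lower bounds on power concern Markov equilibria, and history-dependent punishments may support lower investment. Finally, we let the difficulty decay between blocks. Rules that update it only when a block arrives, or only once per epoch as in Bitcoin, need a separate analysis.

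## Appendix

*Proof of Proposition 1.* Identify policies that agree almost everywhere. The policy profiles form a convex set that is compact and metrizable in the weak* topology of $L^\infty$. For a profile $\mathbf x$, compute $R_i^{\mathbf x}$ and $g_i^{\mathbf x}$. Let $\Phi(\mathbf x)$ be the set of profiles in which each present player $i$ invests $\bar x_i$ where $g_i^{\mathbf x}>0$ and $0$ where $g_i^{\mathbf x}<0$. This set is nonempty and convex.

Suppose that $\mathbf x^k\to\mathbf x$. By the uniform growth bound and (3), the functions $R_i^{\mathbf x^k}$ are uniformly bounded and uniformly Lipschitz on each compact set. Every subsequence therefore has a further subsequence that converges locally uniformly. Equation (3) is affine in the profile, so the limit solves (3) for $\mathbf x$ and equals $R_i^{\mathbf x}$. Hence $g_i^{\mathbf x^k}\to g_i^{\mathbf x}$ locally uniformly.

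On a compact set where $g_i^{\mathbf x}\ne0$, the signs of these functions eventually agree. So $\Phi$ has a closed graph. By the Kakutani–Fan–Glicksberg theorem [23], a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. By Lemma 1, a fixed point of $\Phi$ is an MPE. For identical players, the same argument applies within the set of symmetric profiles. ∎
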